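# An optimal splitting method for the sum of two maximally monotone mappings, one with bounded domain, without a qualification condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be maximally monotone mappings in a real Hilbert space, and let the domain of $A$ have diameter at most $D$. We assume neither that $A+B$ has a zero nor that it is maximally monotone. For each $\varepsilon>0$ we construct a splitting method, with geometrically increasing step sizes, that converges strongly to a zero of a shifted sum $A+B(\cdot+h)$. Here $\|h\|$ exceeds the distance between the two domains by at most $\varepsilon$, and the multipliers converge linearly.

Suppose also that $A$ and $B$ take values of total norm at most $M$ at a common point, and that $\varepsilon\le D/10$ and $\delta\le M/2$. Then the method finds $a\in Ay$ and $b\in Bx$ with $\|x-y\|\le\varepsilon$ and $\|a+b\|\le\delta$ in $O((D/\varepsilon)\log(M/\delta))$ resolvent evaluations. In infinite dimensions this is optimal among deterministic methods, and every deterministic method whose step sizes have bounded ratios needs at least of order $(D/\varepsilon)\sqrt{M/\delta}$ evaluations. Applications to composite inclusions and convex minimization are given.

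**Keywords** Maximally monotone mapping, Splitting method, Strong convergence, Constraint qualification, Optimal complexity

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For $A:H\to2^H$ we write $Dom(A)$, $R(A)$ and $Gph(A)$ for its domain, range and graph. If $A$ is maximally monotone, $J_{\lambda A}=(I+\lambda A)^{-1}$ denotes its resolvent with step size $\lambda>0$. Given maximally monotone $A$ and $B$, we study the inclusion

$$0\in Az+Bz \tag{1.1}$$

by methods that use the two resolvents separately. Such methods produce points of the two graphs. We call $(y,a,x,b)$ an *$(\varepsilon,\delta)$-solution* of (1.1) if

$$a\in Ay,\qquad b\in Bx,\qquad \|x-y\|\le\varepsilon,\qquad \|a+b\|\le\delta. \tag{1.2}$$

In 1979, Lions and Mercier [15] extended the Peaceman–Rachford and Douglas–Rachford methods to (1.1). The Douglas–Rachford method converges weakly when a solution exists. It need not converge strongly [6], even for normal cones [7].

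In 2008, Eckstein and Svaiter [10] built a family of methods on the extended solution set

$$S_e(A,B)=\{(z,w): w\in Bz,\ -w\in Az\}.$$

Their step sizes may vary in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$. We refer to $w$ as a *multiplier*.

In 2019, Wega and Zegeye [23] combined this approach with a viscosity term. With step sizes in such an interval, they obtained strong convergence for arbitrary maximally monotone $A$ and $B$ with $S_e(A,B)\ne\emptyset$. A strongly convergent method of Haugazeau type had been given in [1].

Rates are known under the same hypothesis. Halpern's iteration [12], applied to the Peaceman–Rachford mapping with step size $\lambda$ and anchor $u$, gives

$$\|x_n-y_n\|=\lambda\|a_n+b_n\|\le\frac{\|u-z^*\|+\lambda\|w^*\|}{n},\qquad (z^*,w^*)\in S_e(A,B); \tag{1.3}$$

see [9,13,14]. The order $1/n$ is optimal for general nonexpansive mappings [19].

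In applications, however, $S_e(A,B)\neq\emptyset$ is a qualification condition. A convex function $f+g$ with compact domain has a minimizer, and yet $\partial f+\partial g$ may have no zero. When a multiplier does exist, it can be so large that (1.3) says little. Problems without solutions of (1.1) have been studied through generalized solutions [5], the behaviour of objective values [21] and the minimal displacement vector [20]. We know of no result giving the optimal complexity of (1.2) for them.

**Question 1.** If $S_e(A,B)$ may be empty, can a splitting method still converge strongly to a solution of a nearby problem? How many resolvent evaluations does (1.2) then require, and do step sizes from a fixed interval suffice to attain that number?

We answer this question when $Dom(A)$ is bounded, with diameter at most $D$.

1. With no further assumption, Algorithm 3.1 converges strongly to a point of $S_e(A,B(\cdot+h))$. Its parameters can be chosen so that $\|h\|\le\operatorname{dist}(Dom(A),Dom(B))+\varepsilon$. The multipliers converge linearly (Theorem 3.6).
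2. Suppose that $a^\circ\in Az^\circ$, $b^\circ\in Bz^\circ$ and $\|a^\circ\|+\|b^\circ\|\le M$ for some $z^\circ$, which need not be known. For $\varepsilon\le D/10$, $\delta\le M/2$ and infinite-dimensional $H$, the deterministic worst-case complexity of (1.2) is
$$\Theta\Big(\frac D\varepsilon\log\frac M\delta\Big)$$
(Corollary 3.7 and Theorem 3.11). In particular, if a multiplier exists, its norm enters only through a logarithm.
3. In the same setting, step sizes confined to $[\underline\lambda,\bar\lambda]$ force $\Omega\big((D/\varepsilon)\sqrt{\underline\lambda M/(\bar\lambda\delta)}\big)$ evaluations (Theorem 3.12). This applies to the Douglas–Rachford method, its Halpern variants and the methods of [10,23].

Boundedness cannot be removed from the second statement (Remark 3.13).

The main new ingredient is Lemma 3.4. We anchor only the primal variable of the Peaceman–Rachford iteration, with a constant weight $\alpha$, and we divide the step size by $1-\alpha$ after each evaluation. With this matching of the two parameters, an indefinite quadratic form in consecutive primal iterates is nonincreasing. It controls $\|x-y\|$ without reference to any solution or multiplier.

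Several earlier ideas are related. Variable step sizes give acceleration under strong convexity [8], and adaptive Douglas–Rachford steps are studied in [16]. For convex minimization, smoothing methods use varying parameters [22], and level-set methods have bounds that involve no multiplier [2]. Their analyses use objective functions, which (1.1) lacks. The form of our bound recalls cost scaling for network problems [11]. Our lower bounds use the resisting-oracle technique of [17], and Theorem 3.11 adapts the alternating chains of [3,25].

## 2. Preliminaries

We write $P_C$ and $N_C$ for the metric projection onto, and the normal cone mapping of, a nonempty closed convex set $C$.

**Lemma 2.1** ([4, Chapters 20, 21 and 23]). *A monotone mapping $C$ is maximally monotone if and only if $R(I+C)=H$. In that case:*

*(i) $J_{\mu C}$, $I-J_{\mu C}$ and $2J_{\mu C}-I$ are nonexpansive on $H$ for every $\mu>0$.*

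*(ii) If $c_n\in Cz_n$, $z_n\rightharpoonup z$ and $c_n\to c$, then $c\in Cz$.*

*(iii) The set $Z=C^{-1}(0)$ is closed and convex. If $Z\neq\emptyset$, then $J_{\mu C}p\to P_Zp$ strongly as $\mu\to\infty$, for every $p\in H$.*

By (i) and (iii), $J_{\mu_nC}p_n\to P_Zp$ whenever $Z\ne\emptyset$, $\mu_n\to\infty$ and $p_n\to p$.

For a nonexpansive $T:H\to H$ and $v_0\in H$, Halpern's iteration is

$$v_{j+1}=\frac{v_0+(j+1)Tv_j}{j+2},\qquad j\ge0. \tag{2.1}$$

**Lemma 2.2** ([24]). *If $T$ has a fixed point, then (2.1) converges strongly to a fixed point of $T$.*

The next lemma is a version of the estimates in [9,14,20]. We include a proof, because we need it for mappings without fixed points.

**Lemma 2.3.** *In (2.1), put $g_j=v_j-Tv_j$. Let $v^\circ\in H$, $g^\circ=v^\circ-Tv^\circ$ and $R\ge\|v_0-v^\circ\|$. Then, for $N\ge1$,*

$$\|v_N-v^\circ\|\le R+\frac N2\|g^\circ\|,\qquad \|g_N\|\le\|g^\circ\|+\frac{2R}N.$$

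**Proof.** The first bound follows by induction from $\|Tv_j-v^\circ\|\le\|v_j-v^\circ\|+\|g^\circ\|$.

Put $d_j=v_j-v_0$ and $p_j=\frac j2\|g_j\|^2+\langle g_j,d_j\rangle$. By (2.1),

$$v_{j+1}-v_j=-g_j-\frac{d_{j+1}}{j+1}=-\frac{d_j+(j+1)g_j}{j+2}.$$

Nonexpansiveness gives $\langle g_{j+1}-g_j,v_{j+1}-v_j\rangle\ge\frac12\|g_{j+1}-g_j\|^2$. Use the first expression for $v_{j+1}-v_j$ in the product with $g_{j+1}$, and the second in the product with $g_j$. This yields $p_{j+1}/(j+1)\le p_j/(j+2)$. Since $p_0=0$, we get $p_N\le0$.

As $I-T$ is monotone, it follows that

$$\frac N2\|g_N\|^2\le\langle g_N,v_0-v^\circ\rangle+\langle g^\circ,v^\circ-v_N\rangle\le R\|g_N\|+R\|g^\circ\|+\frac N2\|g^\circ\|^2.$$

Thus $\frac N2(\|g_N\|^2-\|g^\circ\|^2)\le R(\|g_N\|+\|g^\circ\|)$, which gives the second bound. $\square$

**Definition 2.4.** For $D,M>0$, the class $\mathcal P(D,M)$ consists of the pairs $(A,B)$ of maximally monotone mappings such that $\operatorname{diam}Dom(A)\le D$ and there exist $z^\circ$, $a^\circ\in Az^\circ$ and $b^\circ\in Bz^\circ$ with $\|a^\circ\|+\|b^\circ\|\le M$.

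Every pair with $Dom(A)$ bounded and $Dom(A)\cap Dom(B)\neq\emptyset$ belongs to such a class.

**Definition 2.5.** A *deterministic method with $K$ evaluations* proceeds as follows. At each of $K$ stages it selects $C\in\{A,B\}$, a step size $\lambda>0$ and $v\in H$, and receives $J_{\lambda C}v$. It then returns an element of $H^4$. Its selections and its result may be arbitrary functions of $D,M,\varepsilon,\delta$ and the answers already received.

## 3. Main results

### 3.1 The algorithm and its convergence

In this subsection $A$ and $B$ are maximally monotone. Except in Corollary 3.9, we assume $\operatorname{diam}Dom(A)\le D$ with $0<D<\infty$. Put $u=J_A0\in Dom(A)$.

For an integer $N\ge1$, $\mu>0$ and $w\in H$, let $\mathcal H_N(\mu,w)$ be the following procedure. Set $v_0=u-\mu w$ and, for $j=0,\dots,N$, compute

$$y^j=J_{\mu A}v_j,\qquad x^j=J_{\mu B}(2y^j-v_j),\qquad v_{j+1}=\frac{v_0+(j+1)\big(v_j+2(x^j-y^j)\big)}{j+2}. \tag{3.1}$$

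Return

$$(y,a,x,b)=\Big(y^N,\ \frac{v_N-y^N}\mu,\ x^N,\ \frac{2y^N-v_N-x^N}\mu\Big).$$

This is (2.1) for $T=(2J_{\mu B}-I)(2J_{\mu A}-I)$. The result satisfies

$$a\in Ay,\qquad b\in Bx,\qquad x=J_{\mu B}(y-\mu a),\qquad \mu(a+b)=y-x. \tag{3.2}$$

**Algorithm 3.1.**

**Step 0:** Choose an integer $N\ge1$ and $\lambda>0$. Put
$$\alpha=\frac1{N+1},\qquad\beta=1-\alpha,\qquad\lambda_k=\lambda\beta^{1-k}.$$
Let $C_k=A$ for even $k$ and $C_k=B$ for odd $k$.

**Step 1:** Let $(z_0,c_0)$ be the pair $(y,a)$ returned by $\mathcal H_N(\lambda,0)$. Set $k=1$.

**Step 2:** Compute
$$\begin{cases}z_k=J_{\lambda_kC_k}\big(\alpha u+\beta z_{k-1}-\lambda_kc_{k-1}\big),\\[1mm] c_k=\lambda_k^{-1}\big(\alpha u+\beta z_{k-1}-z_k\big)-c_{k-1}.\end{cases} \tag{3.3}$$

**Step 3:** If $k=2(N+1)n$ for an integer $n$, output
$$(y_n,a_n,x_n,b_n)=\mathcal H_N(2^n\lambda,-c_k).$$
In either case, increase $k$ by one and return to Step 2.

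**Remark 3.2.** We have $c_k\in C_kz_k$ for all $k\ge0$. The outputs of Step 3 are not fed back into (3.3); their role is to make the primal variables converge strongly. The $n$th output is available after $1+(N+1)(4n+2)$ resolvent evaluations. Only a fixed number of vectors is stored, and no inner products are computed.

**Lemma 3.3.** *Let $(y',a')\in Gph(A)$ and $(x',b')\in Gph(B)$, and put*
$$r=\|x'-y'\|+2\mu\|a'+b'\|,\qquad R=D+\mu\|a'+w\|.$$
*Then $(y,a,x,b)=\mathcal H_N(\mu,w)$ satisfies*
$$\|x-y\|\le r+\frac RN,\qquad \mu\|a-a'\|\le R+Nr.$$

**Proof.** Let $v^\circ=y'+\mu a'$. Then $J_{\mu A}v^\circ=y'$ and $\|v_0-v^\circ\|\le R$. Put $x''=J_{\mu B}(y'-\mu a')$ and $\mu b''=y'-\mu a'-x''$. Since $I-J_{\mu B}$ is nonexpansive,
$$\mu\|b''-b'\|\le\|(y'-\mu a')-(x'+\mu b')\|\le\|x'-y'\|+\mu\|a'+b'\|.$$
Hence $\|v^\circ-Tv^\circ\|=2\|y'-x''\|=2\mu\|a'+b''\|\le2r$.

Moreover, $v_N-Tv_N=2(y-x)$, and $\mu\|a-a'\|\le\|v_N-v^\circ\|$ because $I-J_{\mu A}$ is nonexpansive. Both claims now follow from Lemma 2.3. $\square$

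The next lemma shows that $\|z_k-z_{k-1}\|$ stays small although the step size grows exponentially.

**Lemma 3.4.** *Put $\zeta_k=z_k-u$, $\rho_k=\|z_k-z_{k-1}\|$ and $\gamma=\frac1{N(N+1)}$. Then*
$$\Phi_k=\rho_k^2-\gamma\langle\zeta_k,\zeta_{k-1}\rangle,\qquad k\ge1,$$
*is nonincreasing, and $\rho_k\le\rho_1+D/N$ for all $k\ge1$.*

**Proof.** By (3.3),
$$\lambda_k(c_k+c_{k-1})=\beta\zeta_{k-1}-\zeta_k. \tag{3.4}$$
We have $\lambda_{k+1}=\lambda_k/\beta$ and $\beta+1/\beta=2+\gamma$. Using (3.4) for $k+1$ and for $k$, we obtain
$$\lambda_{k+1}(c_{k+1}-c_{k-1})=(\beta\zeta_k-\zeta_{k+1})-\frac1\beta(\beta\zeta_{k-1}-\zeta_k)=(2+\gamma)\zeta_k-\zeta_{k+1}-\zeta_{k-1}.$$
Since $\Phi_k=\|\zeta_k\|^2+\|\zeta_{k-1}\|^2-(2+\gamma)\langle\zeta_k,\zeta_{k-1}\rangle$, taking the inner product with $\zeta_{k+1}-\zeta_{k-1}$ gives
$$\Phi_k-\Phi_{k+1}=\lambda_{k+1}\langle c_{k+1}-c_{k-1},z_{k+1}-z_{k-1}\rangle.$$
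The right side is nonnegative, because $C_{k+1}=C_{k-1}$ is monotone.

One of $z_k$ and $z_{k-1}$ lies in $Dom(A)$, so one of $\zeta_k$ and $\zeta_{k-1}$ has norm at most $D$. Therefore
$$-D\rho_k\le\langle\zeta_k,\zeta_{k-1}\rangle\le D^2+D\rho_k.$$
Together with $\Phi_k\le\Phi_1$, this gives
$$(\rho_k+\rho_1)(\rho_k-\rho_1-\gamma D)\le\gamma D^2.$$
If $\rho_k-\rho_1>D/N$, the left side would exceed $\frac DN\big(\frac DN-\gamma D\big)=\gamma D^2$. This proves the lemma. $\square$

Now fix any $(y^\circ,a^\circ)\in Gph(A)$ and $(x^\circ,b^\circ)\in Gph(B)$. These points are used only in the analysis. Put

$$\eta=\|x^\circ-y^\circ\|+3\lambda\big(\|a^\circ\|+\|b^\circ\|\big)+\frac{4D}N. \tag{3.5}$$

**Lemma 3.5.** *For all $k\ge1$,*
$$\rho_k\le\eta-\frac DN,\qquad\|c_k+c_{k-1}\|\le\frac\eta{\lambda_k}. \tag{3.6}$$
*The sequence $w_k=(-1)^{k+1}c_k$ converges strongly to a point $w^*$, with $\|w_k-w^*\|\le N\eta/\lambda_k$. The sets $Y=A^{-1}(-w^*)$ and $X=B^{-1}(w^*)$ are nonempty.*

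**Proof.** Let $(z_0,c_0,x,b)=\mathcal H_N(\lambda,0)$. Lemma 3.3 gives
$$\|x-z_0\|\le\|x^\circ-y^\circ\|+2\lambda\|a^\circ+b^\circ\|+\frac{D+\lambda\|a^\circ\|}N\le\eta-\frac{3D}N.$$
By (3.2) and (3.3), $x=J_{\lambda B}(z_0-\lambda c_0)$ and $z_1=J_{\lambda B}(z_0-\lambda c_0-\alpha\zeta_0)$. Hence $\|z_1-x\|\le\alpha D$ and $\rho_1\le\eta-2D/N$. Lemma 3.4 gives the first inequality in (3.6).

The right side of (3.4) equals both $(z_{k-1}-z_k)-\alpha\zeta_{k-1}$ and $\beta(z_{k-1}-z_k)-\alpha\zeta_k$. Its norm is therefore at most $\rho_k+\alpha D\le\eta$, which is the second inequality.

Thus $\|w_k-w_{k-1}\|\le\eta/\lambda_k$. Since $\sum_{j>k}1/\lambda_j=N/\lambda_k$, the sequence $\{w_k\}$ converges at the stated rate.

Finally, $\{z_k\}$ is bounded, $c_{2j}\to-w^*$ and $c_{2j+1}\to w^*$. By Lemma 2.1(ii), weak cluster points of $\{z_{2j}\}$ lie in $Y$, and those of $\{z_{2j+1}\}$ lie in $X$. $\square$

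We can now prove the main convergence theorem.

**Theorem 3.6.** *Let $A,B:H\to2^H$ be maximally monotone with $\operatorname{diam}Dom(A)\le D$, and let $\eta$ be given by (3.5). The outputs of Algorithm 3.1 satisfy $a_n\in Ay_n$ and $b_n\in Bx_n$, and there is $w^*\in H$ for which the following hold.*

*(i) For $n\ge1$, $\|x_n-y_n\|\le(1+2^{1-n})\eta$ and $\|a_n+b_n\|\le2^{1-n}\eta/\lambda$.*

*(ii) For $n\ge1$, both $\|a_n+w^*\|$ and $\|b_n-w^*\|$ are at most $5N\eta\,2^{-n}/\lambda$.*

*(iii) The sequences $\{y_n\}$ and $\{x_n\}$ converge strongly to points $y^*$ and $y^*+h$, where*
$$(y^*,w^*)\in S_e\big(A,B(\cdot+h)\big),\qquad\|h\|\le\eta.$$

*In particular, for every $\varepsilon>0$ we have $\|h\|\le\operatorname{dist}(Dom(A),Dom(B))+\varepsilon$ whenever $N$ is large enough and $\lambda$ is small enough.*

**Proof.** Let $w^*$, $Y$ and $X$ be as in Lemma 3.5.

**Step 1.** We prove (i) and (ii). Put $k=k(n)=2(N+1)n$ and $\mu_n=2^n\lambda$. Since $\beta^{-N}=(1+1/N)^N\ge2$ and $k-1\ge2Nn$, we have
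$$\lambda_k\ge4^n\lambda=2^n\mu_n. \tag{3.7}$$
Apply Lemma 3.3 with $(y',a')=(z_k,c_k)$, $(x',b')=(z_{k-1},c_{k-1})$ and $w=-c_k$. Then $R=D$, and (3.6) and (3.7) give $r\le(1+2^{1-n})\eta-D/N$. This proves the first bound in (i), and the second follows from (3.2).

Lemma 3.3 also gives $\|a_n-c_k\|\le2N\eta/\mu_n$, while Lemma 3.5 gives $\|c_k+w^*\|\le N\eta/\mu_n$. Thus $\|a_n+w^*\|\le3N\eta/\mu_n$. Together with (i), this proves (ii).

**Step 2.** We prove that $\{y_n\}$ and $\{x_n\}$ converge strongly. By Lemma 3.5 and (3.7),
$$e_n:=\mu_n(w^*-w_{k(n)})\quad\text{satisfies}\quad\|e_n\|\le N\eta\,2^{-n}\to0.$$
Let $A_*=A+w^*$ and $B_*=B-w^*$. Their sets of zeros are the nonempty sets $Y$ and $X$.

Write $v_{n,j}$, $y_n^j$, $x_n^j$ for the vectors (3.1) in the call $\mathcal H_N(\mu_n,w_{k(n)})$, and put $s_n^j=v_{n,j}+\mu_nw_{k(n)}$. Then $s_n^0=u$, and (3.1) becomes
$$y_n^j=J_{\mu_nA_*}(s_n^j+e_n),\qquad x_n^j=J_{\mu_nB_*}(2y_n^j-s_n^j-e_n),$$
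$$s_n^{j+1}=\frac{u+(j+1)\big(s_n^j+2(x_n^j-y_n^j)\big)}{j+2}.$$
Suppose that $s_n^j\to s$ as $n\to\infty$. By Lemma 2.1, $y_n^j\to P_Ys$ and $x_n^j\to P_X(2P_Ys-s)$ strongly. Hence $s_n^{j+1}$ converges strongly too. As $N$ is fixed, induction on $j$ shows that $y_n=y_n^N\to y^*\in Y$ and $x_n=x_n^N\to x^*\in X$.

**Step 3.** Put $h=x^*-y^*$. Then $-w^*\in Ay^*$ and $w^*\in B(y^*+h)$, and $\|h\|\le\eta$ by (i). For the last assertion, choose $x^\circ$ and $y^\circ$ in (3.5) with $\|x^\circ-y^\circ\|\le\operatorname{dist}(Dom(A),Dom(B))+\varepsilon/2$. $\square$

When the domains meet, we obtain a uniform bound on the cost.

**Corollary 3.7.** *Let $(A,B)\in\mathcal P(D,M)$, $0<\varepsilon\le D$ and $0<\delta\le M$. With $N=\lceil16D/\varepsilon\rceil$ and $\lambda=\varepsilon/(12M)$, Algorithm 3.1 outputs an $(\varepsilon,\delta)$-solution within*
$$400\,\frac D\varepsilon\,\log_2\frac{2M}\delta$$
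*resolvent evaluations.*

**Proof.** Take $x^\circ=y^\circ=z^\circ$ in (3.5). Then $\eta\le\varepsilon/2$, so $\|x_n-y_n\|\le\varepsilon$ and $\|a_n+b_n\|\le12M2^{-n}$. Choose $n=\lceil\log_2(12M/\delta)\rceil$. We have $N+1\le18D/\varepsilon$ and $4n+2\le4\log_2(M/\delta)+21$, so Remark 3.2 gives the count. $\square$

The limit in Theorem 3.6 solves a shifted problem even if (1.1) is solvable. The following variant recovers an exact zero when there is one, and it needs neither $D$ nor $M$.

**Corollary 3.8.** *Let $(A,B)\in\mathcal P(D,M)$. For $N\ge2$ put $m=\lceil\log_2N\rceil$. Let $(\hat y_N,\hat a_N,\hat x_N,\hat b_N)$ be the result of $\mathcal H_{Nm}(1,0)$ if that result satisfies $\|x-y\|\le1/N$. Otherwise, let it be the $m$th output of Algorithm 3.1 with parameters $N$ and $\lambda=1/N$. This takes $O(N\log N)$ evaluations, and*
$$\max\{\|\hat x_N-\hat y_N\|,\ \|\hat a_N+\hat b_N\|\}\le\frac{\max\{1,\,6M+8D\}}N.$$
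*If $S_e(A,B)\ne\emptyset$, then $(\hat x_N,\hat b_N)$ converges strongly to a point of $S_e(A,B)$.*

**Proof.** The estimate follows from (3.2) in the first case. In the second it follows from Theorem 3.6(i), with $\eta\le(3M+4D)/N$.

Let $(z,w)\in S_e(A,B)$. By Lemma 3.3 with $r=0$, the result of $\mathcal H_{Nm}(1,0)$ has $\|x-y\|\le(D+\|w\|)/(Nm)$. So it is accepted for all large $N$. Also, $z-w$ is a fixed point of $T$. By Lemma 2.2 and the continuity of the resolvents, these results converge strongly. The estimate and Lemma 2.1(ii) identify the limit. $\square$

Exchanging the primal and dual variables gives linear convergence of the primal iterates.

**Corollary 3.9.** *Let $A$ and $B$ be maximally monotone with arbitrary domains, and let $\operatorname{diam}R(A)\le D$. Suppose that $0\in Ay^\circ+Bx^\circ$ for some $x^\circ,y^\circ$ with $\|x^\circ\|+\|y^\circ\|\le M$. For $0<\varepsilon\le D$ there is a splitting method whose primal outputs converge strongly to a point $z^*$ with $\operatorname{dist}(0,Az^*+Bz^*)\le\varepsilon$. After $O(nD/\varepsilon)$ evaluations their distance from $z^*$ is $O(2^{-n}MD/\varepsilon)$.*

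**Proof.** Put $A'w=-A^{-1}(-w)$ and $B'=B^{-1}$. Then $(A',B')\in\mathcal P(D,M)$. By the identity $J_{\lambda C^{-1}}v=v-\lambda J_{C/\lambda}(v/\lambda)$, each resolvent of $A'$ or $B'$ costs one resolvent of $A$ or $B$.

Apply Theorem 3.6 to $(A',B')$ with the parameters of Corollary 3.7. Write the outputs as $(-a_n,-y_n,b_n,x_n)$, where $a_n\in Ay_n$ and $b_n\in Bx_n$. By (ii), $x_n$ and $y_n$ converge to one point $z^*$ at the stated rate. By (iii), $a_n$ and $b_n$ converge to elements of $Az^*$ and $Bz^*$ whose sum has norm at most $\varepsilon$. $\square$

### 3.2 Optimality

In this subsection $H$ is infinite-dimensional. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, and let $F_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$, with $F_0=\{0\}$. The coordinates of $x\in\ell_2$ are written $x(0),x(1),\dots$.

Let $\Lambda\subset(0,\infty)$. We call a pair $(A,B)$ on $\ell_2$ a *$\Lambda$-chain* if $J_{\lambda A}$ and $J_{\lambda B}$ map $F_k$ into $F_{k+1}$ for all $k\ge0$ and $\lambda\in\Lambda$.

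**Lemma 3.10.** *Suppose that a deterministic method with $K$ evaluations and step sizes in $\Lambda$ returns an $(\varepsilon,\delta)$-solution for every pair in $\mathcal P(D,M)$ on $H$. Then every $\Lambda$-chain in $\mathcal P(D,M)$ on $\ell_2$ has an $(\varepsilon,\delta)$-solution with all four components in $F_K$.*

**Proof.** Let $Q:\ell_2\to H$ be a linear isometry. For $C\in\{A,B\}$ define $C^Q$ by
$$Gph(C^Q)=\{(Qz,Qc+p):c\in Cz,\ p\perp Q\ell_2\}.$$
Then $J_{\lambda C^Q}=QJ_{\lambda C}Q^*$ and $(A^Q,B^Q)\in\mathcal P(D,M)$.

We choose the vectors $f_i=Qe_i$ while the method runs. When it submits its $j$th point $v_j$, let $f_{j-1}$ be a unit vector orthogonal to $f_0,\dots,f_{j-2}$ and to $v_1,\dots,v_j$. All later $f_i$ will also be orthogonal to $v_j$. Hence $Q^*v_j$ is already determined and lies in $F_{j-1}$. By the chain property, the answer $QJ_{\lambda C}Q^*v_j$ involves only $f_0,\dots,f_{j-1}$, so it is determined as well.

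When the method has returned its result, choose orthonormal $f_K,f_{K+1},\dots$ orthogonal to the earlier $f_i$, to all $v_j$ and to the four returned vectors. The run is then the run of the method on $(A^Q,B^Q)$. Applying $Q^*$ to its result gives the required solution. $\square$

**Theorem 3.11.** *Let $H$ be infinite-dimensional, $0<\varepsilon\le D/10$ and $0<\delta<M$. If a deterministic method with $K$ evaluations returns an $(\varepsilon,\delta)$-solution for every pair in $\mathcal P(D,M)$, then*
$$K\ge\frac D{5\varepsilon}\,\ln\frac M\delta.$$

**Proof.** Put $\nu=D/(5\varepsilon)\ge2$ and $q=1+1/\nu$. Let $\omega_0=1$ and $\omega_k=q^k/\sqrt\nu$ for $k\ge1$. Define closed subspaces of $\ell_2$ by
$$U=\Big\{y:\frac{y(k)}{\omega_k}=\frac{y(k+1)}{\omega_{k+1}}\text{ for odd }k\Big\},\qquad V=\Big\{x:\frac{x(k)}{\omega_k}=\frac{x(k+1)}{\omega_{k+1}}\text{ for even }k\Big\}.$$
Let $W$ be the closed ball with centre $0$ and radius $D/2$, and put
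$$A=N_{U\cap W}-Me_0,\qquad B=N_V.$$
Taking $z^\circ=0$ shows that $(A,B)\in\mathcal P(D,M)$.

Since $e_0\in U$, we have $J_{\lambda A}v=P_W(P_Uv+\lambda Me_0)$ and $J_{\lambda B}=P_V$. The projections $P_U$ and $P_V$ act on blocks of at most two consecutive coordinates. So $(A,B)$ is a $(0,\infty)$-chain, and by Lemma 3.10 it has an $(\varepsilon,\delta)$-solution $(y,a,x,b)$ in $F_K$.

**Step 1.** We prove that $\|y\|<D/2$. Put $m_k=\max\{|y(k)|,|x(k)|\}/\omega_k$. For each $k$, one of the ratios $y(k)/\omega_k$ and $x(k)/\omega_k$ is unchanged when $k$ is replaced by $k+1$. Hence $m_k\le m_{k+1}+|x(k)-y(k)|/\omega_k$, and so
$$|y(k)|\le\omega_k\sum_{j\ge k}\frac{|x(j)-y(j)|}{\omega_j}.$$
For $k=0$, the Cauchy–Schwarz inequality gives $|y(0)|^2\le(1+\nu^2/2)\|x-y\|^2$. For $k\ge1$, the right side is a convolution with a kernel of sum $\sum_{i\ge0}q^{-i}=\nu+1$. By Young's inequality,
$$\|y\|^2\le\Big(1+\frac{\nu^2}2+(\nu+1)^2\Big)\varepsilon^2\le4\nu^2\varepsilon^2=\Big(\frac{2D}5\Big)^2.$$

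**Step 2.** By Step 1, $a+Me_0\in U^\perp$. Also $b\in V^\perp$. The vector $(\omega_0,\dots,\omega_m,0,\dots)$ belongs to $U$ for even $m$ and to $V$ for odd $m$. Taking $m\ge K$, we get $\sum_{k<K}\omega_ka(k)=-M$ and $\sum_{k<K}\omega_kb(k)=0$.

Since $\nu\ge2$, we have $q^2\le\nu(q^2-1)$. Therefore
$$\sum_{k=0}^K\omega_k^2=1+\frac{q^2(q^{2K}-1)}{\nu(q^2-1)}\le q^{2K}.$$
It follows that $M\le q^K\|a+b\|\le e^{K/\nu}\delta$, which is the assertion. $\square$

Thus Corollary 3.7 is optimal up to an absolute constant when $\varepsilon\le D/10$ and $\delta\le M/2$. Taking $\delta=\varepsilon$ shows that the order $N\log N$ in Corollary 3.8 is optimal too. We next show that widely varying step sizes are needed to attain these bounds.

**Theorem 3.12.** *Let $H$ be infinite-dimensional, $0<\varepsilon\le D/10$ and $0<\delta\le M/2$. Suppose that a deterministic method with $K$ evaluations, all with step sizes in $[\underline\lambda,\bar\lambda]\subset(0,\infty)$, returns an $(\varepsilon,\delta)$-solution for every pair in $\mathcal P(D,M)$. Then*
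$$K+1\ \ge\ \max\Big\{\frac{\underline\lambda MD}{4\varepsilon^2},\ \frac D{56\,\bar\lambda\,\delta}\Big\}\ \ge\ \frac D{15\,\varepsilon}\sqrt{\frac{\underline\lambda M}{\bar\lambda\,\delta}}.$$
*The interval may depend on $D,M,\varepsilon$ and $\delta$.*

**Proof.** The second inequality holds because a maximum dominates the geometric mean. For the first we use two pairs on $\ell_2$. Write $t^+=\max\{t,0\}$.

**Step 1.** We prove that $K\ge\underline\lambda MD/(4\varepsilon^2)$. Let $Sp=(0,p(0)^+,p(1)^+,\dots)$, which is nonexpansive. Put $\kappa=\sqrt{D/(\underline\lambda M)}$ and $G=\operatorname{diag}(\kappa,1,1,\dots)$. Define
$$A=N_{[0,D]e_0}-Me_0,\qquad Gph(B)=\big\{\big(\underline\lambda G(p-Sp),\ G^{-1}(p+Sp)\big):p\in\ell_2\big\}.$$
The relation $\{(p-Sp,p+Sp)\}$ is monotone, and it is maximal by Lemma 2.1. The bijection $(x,b)\mapsto(\underline\lambda Gx,G^{-1}b)$ multiplies $\langle x,b\rangle$ by $\underline\lambda$, so $B$ is maximally monotone too. Taking $z^\circ=0$ shows that $(A,B)\in\mathcal P(D,M)$.

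Let $\lambda\ge\underline\lambda$, let $(x,b)\in Gph(B)$ have parameter $p$, and put $v=x+\lambda b$. Then $v(0)$ is a positive multiple of $p(0)$, and
$$v(k)=(\lambda+\underline\lambda)p(k)+(\lambda-\underline\lambda)p(k-1)^+,\qquad k\ge1.$$
If $v\in F_m$, then $p(m)\le0$, and by induction $p(k)=0$ for $k>m$. Hence $x\in F_{m+1}$. Since $Dom(A)\subset F_1$, the pair is a $[\underline\lambda,\infty)$-chain.

Take an $(\varepsilon,\delta)$-solution $(y,a,x,b)$ in $F_K$. The parameter $p$ of $(x,b)$ also lies in $F_K$. If $y=De_0$, then $\underline\lambda\kappa\,p(0)=x(0)\ge D/2$. Otherwise $a(0)\le-M$, and so $p(0)/\kappa=b(0)\ge M/2$. In both cases
$$p(0)\ge\tfrac12\sqrt{MD/\underline\lambda}.$$
On the other hand, $p(k-1)^+\le p(k)^++|x(k)|/\underline\lambda$ for $k\ge1$. We also have $p(K)=0$ and $\sum_{k\ge1}x(k)^2\le\varepsilon^2$. Therefore $p(0)\le\sqrt K\,\varepsilon/\underline\lambda$, which proves the claim.

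**Step 2.** We prove that $K+1\ge D/(56\bar\lambda\delta)$. Put $\sigma=D/(4\sqrt{K+1})$ and
$$S'p=(\sigma,p(0)^+,\dots,p(K-1)^+,0,0,\dots).$$
With $W$ as in the proof of Theorem 3.11, define
$$A=N_W,\qquad Gph(B)=\Big\{\Big(\frac{p+S'p}2,\ \frac{p-S'p}{2\bar\lambda}\Big):p\in\ell_2\Big\}.$$
Again $B$ is maximally monotone. The point $z^\circ=\sigma(e_0+\dots+e_K)$ is fixed by $S'$ and has norm $D/4$. Hence $0\in Az^\circ\cap Bz^\circ$ and $(A,B)\in\mathcal P(D,M)$.

For $\lambda=\theta\bar\lambda$ with $0<\theta\le1$, we have $2(x+\lambda b)=(1+\theta)p+(1-\theta)S'p$. If this vector lies in $F_m$, then again $p(m)\le0$ and $p(k)=0$ for $k>m$, so $x\in F_{m+1}$. Since $P_WF_m\subset F_m$, the pair is a $(0,\bar\lambda]$-chain.

Take an $(\varepsilon,\delta)$-solution in $F_K$, with parameter $p$. Then $S'p=x-\bar\lambda b\in F_K$, and
$$(S'p)(k+1)\ge p(k)=(S'p)(k)+2\bar\lambda\,b(k),\qquad0\le k<K.$$
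Summing gives $\sigma\le2\bar\lambda\sqrt K\|b\|$, whence
$$\|b\|\ge\frac D{8\bar\lambda(K+1)}. \tag{3.8}$$
If $a\ne0$, then $\|y\|=D/2$ and $a$ is a positive multiple of $y$. Since $\langle b,x-z^\circ\rangle\ge0$,
$$\Big(\frac D4-\varepsilon\Big)\|a\|\le\langle a,x-z^\circ\rangle\le\langle a+b,x-z^\circ\rangle\le\Big(\frac{3D}4+\varepsilon\Big)\delta.$$
So $\|a\|\le6\delta$ in every case, and $\|b\|\le7\delta$. The claim follows from (3.8). $\square$

For fixed $D$ and $M$ and $\delta=\varepsilon\to0$, the optimal cost is thus of order $\varepsilon^{-1}\log(1/\varepsilon)$. An interval of step sizes fixed in advance, as in [10,23], costs at least of order $\varepsilon^{-2}$. A single step size tuned to $\varepsilon$ still costs at least of order $\varepsilon^{-3/2}$.

**Remark 3.13.** The logarithmic dependence on $\delta$ fails without a bounded domain. In the proof of Theorem 3.11, take $\omega_k=1$ for all $k$ and omit $W$. The proof of Lemma 3.10 is unchanged, and Step 2 gives $M\le\sqrt K\,\delta$. Hence $K\ge M^2/\delta^2$, whatever the value of $\varepsilon$.

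## 4. Applications

### 4.1 Application to composite inclusions

Let $H'$ be a second real Hilbert space, and let $L:H\to H'$ be linear with $\|L\|\le1$. We use a lifting due to O'Connor and Vandenberghe [18].

**Theorem 4.1.** *Let $A$ on $H$ and $B$ on $H'$ be maximally monotone, with $\operatorname{diam}Dom(A)\le D$. Suppose that $a^\circ\in Az^\circ$, $b^\circ\in B(Lz^\circ)$ and $\|a^\circ\|+\|b^\circ\|\le M$. For all $\varepsilon,\delta>0$ one can compute $a\in Ay$ and $b\in Bx$ with*
$$\|x-Ly\|\le\varepsilon,\qquad\|a+L^*b\|\le\delta,$$
*using $O\big((1+D/\varepsilon)\log(2+M/\delta)\big)$ evaluations of the two resolvents, of $L$ and of $L^*$.*

**Proof.** Put $E=(I-LL^*)^{1/2}$ and $\tilde L(z,s)=Lz+Es$ on $H\times H'$, so that $\tilde L\tilde L^*=I$. Let $\tilde A=A\times N_{\{0\}}$ and $\tilde B=\tilde L^*B\tilde L$. Substitution shows that
$$J_{\lambda\tilde B}v=v-\tilde L^*(\tilde Lv-J_{\lambda B}\tilde Lv),$$
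so $\tilde B$ is maximally monotone by Lemma 2.1. The point $(z^\circ,0)$ shows that $(\tilde A,\tilde B)\in\mathcal P(D,M)$.

Apply Corollary 3.7, enlarging $D$ and $M$ to $\varepsilon$ and $\delta$ if necessary. The result has the form $((y,0),(a,s),\tilde x,\tilde L^*b)$, with $a\in Ay$ and $b\in B(\tilde L\tilde x)$. Then $x=\tilde L\tilde x$ satisfies both inequalities.

All vectors in the computation have the form $(z,Et)$ and can be stored as $(z,t)$. Since $\tilde L(z,Et)=Lz+t-LL^*t$ and $\tilde L^*b=(L^*b,Eb)$, the square root $E$ is never evaluated. $\square$

### 4.2 Application to convex minimization

**Theorem 4.2.** *Let $f$ on $H$ and $g$ on $H'$ be proper, convex and lower semicontinuous, and let $\|L\|\le1$. Suppose that $\operatorname{diam}\operatorname{dom}f\le D$, and that $a^\circ\in\partial f(z^\circ)$ and $b^\circ\in\partial g(Lz^\circ)$ with $\|a^\circ\|+\|b^\circ\|\le M$. For $0<\varepsilon\le D$ and $\delta>0$ one can compute $x$ and $y$ with*
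$$\|x-Ly\|\le\varepsilon,\qquad f(y)+g(x)\le\min_z\{f(z)+g(Lz)\}+\delta,$$
*using $O\big((D/\varepsilon)\log(2+MD/\delta)\big)$ evaluations of the two proximal mappings, of $L$ and of $L^*$. No dual solution is required to exist.*

**Proof.** Let $W_\varepsilon\subset H'$ be the closed ball with centre $0$ and radius $\varepsilon/2$. Apply Theorem 4.1 to
$$\partial f\times N_{W_\varepsilon},\qquad 2\,\partial g(2\,\cdot),\qquad (z,s)\mapsto\tfrac12(Lz+s),$$
with constants $2D$ and $2M$ and tolerances $\varepsilon/4$ and $\delta/(2D)$. After rescaling we obtain $a\in\partial f(y)$, $t\in N_{W_\varepsilon}(s)$ and $b\in\partial g(x)$ with
$$\|x-Ly-s\|\le\frac\varepsilon2,\qquad\|(a+L^*b,\ t+b)\|\le\frac\delta{2D}.$$
Thus $\|x-Ly\|\le\varepsilon$. Also $s-(x-Ly)\in W_\varepsilon$, so $\langle t,x-Ly\rangle\ge0$. For every $z$ with $f(z)+g(Lz)<\infty$, the subgradient inequalities give
$$f(y)+g(x)-f(z)-g(Lz)\le\langle a+L^*b,y-z\rangle+\langle t+b,x-Ly\rangle\le\frac\delta{2D}(D+\varepsilon)\le\delta.\qquad\square$$

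By weak lower semicontinuity, every weak cluster point of these points $y$, as $\varepsilon,\delta\to0$, minimizes $f+g\circ L$.

## 5. An example

The following example can be worked out by hand. It has a minimizer but no multiplier.

**Example 5.1.** In $H=\mathbb R^2$, let $C$ be the closed unit disc centred at $(0,1)$, and let $V$ be the horizontal axis. Minimizing the first coordinate over $C\cap V=\{0\}$ leads to
$$A=(1,0)+N_C,\qquad B=N_V.$$
Every element of $A0+B0$ has first coordinate $1$. Hence $S_e(A,B)=\emptyset$, and neither (1.3) nor the convergence theorems of [1,10,23] apply.

However, $(A,B)\in\mathcal P(2,1)$. Let $0<\varepsilon<1$, and run Algorithm 3.1 with $N=\lceil32/\varepsilon\rceil$ and $\lambda=\varepsilon/12$. Then $\|x_n-y_n\|\le\varepsilon$ and $\|a_n+b_n\|\le12\cdot2^{-n}$.

The limit multiplier has the form $w^*=(0,t)$, and $-w^*\in Ay^*$ forces
$$y^*=(0,1)-\frac{(1,t)}{\sqrt{1+t^2}}.$$
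The second coordinate of $y^*$ is at most $\varepsilon$. It follows that $\|y^*\|\le\sqrt{2\varepsilon}$ and $t\ge(1-\varepsilon)/\sqrt{2\varepsilon}$. So, as $\varepsilon\to0$, the limits $y^*$ approach the minimizer while their multipliers tend to infinity.

## 6. Conclusion

For two maximally monotone mappings, one with bounded domain, we have constructed a splitting method that needs neither a zero of the sum nor a qualification condition. It converges strongly to a solution of a problem shifted by almost the least possible amount, and its multipliers converge linearly.

When the domains meet, $\varepsilon\le D/10$ and $\delta\le M/2$, its cost $(D/\varepsilon)\log(M/\delta)$ is optimal among deterministic methods in infinite dimensions. Restricting the step sizes to an interval of bounded ratio, as in [10,23], makes the dependence on $1/\delta$ polynomial. Randomized methods and bounds that depend on the dimension are not covered by our lower bounds.

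## References

[1] A. Alotaibi, P.L. Combettes, N. Shahzad, Best approximation from the Kuhn–Tucker set of composite monotone inclusions, Numer. Funct. Anal. Optim. 36 (2015) 1513–1532.

[2] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander, S. Roy, Level-set methods for convex optimization, Math. Program. 174 (2019) 359–390.

[3] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, Adv. Neural Inf. Process. Syst. 28 (2015).

[4] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[5] H.H. Bauschke, W.L. Hare, W.M. Moursi, Generalized solutions for the sum of two maximally monotone operators, SIAM J. Control Optim. 52 (2014) 1034–1047.

[6] M.N. Bùi, P.L. Combettes, The Douglas–Rachford algorithm converges only weakly, SIAM J. Control Optim. 58 (2020) 1118–1120.

[7] M.N. Bùi, H. Luo, X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

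[8] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[9] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. Conference on Learning Theory, 2020.

[10] J. Eckstein, B.F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program. 111 (2008) 173–199.

[11] H.N. Gabow, R.E. Tarjan, Faster scaling algorithms for network problems, SIAM J. Comput. 18 (1989) 1013–1036.

[12] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[13] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021) 57–87.

[14] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

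[15] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[16] D.A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74 (2019) 67–92.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] D. O'Connor, L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting, Math. Program. 179 (2020) 85–108.

[19] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. International Conference on Machine Learning, 2022.

[20] J. Park, E.K. Ryu, Accelerated infeasibility detection of constrained optimization and fixed-point iterations, Proc. International Conference on Machine Learning, 2023.

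[21] E.K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, Comput. Optim. Appl. 74 (2019) 747–778.

[22] Q. Tran-Dinh, O. Fercoq, V. Cevher, A smooth primal-dual optimization framework for nonsmooth composite convex minimization, SIAM J. Optim. 28 (2018) 96–134.

[23] G.B. Wega, H. Zegeye, A method of approximation for a zero of the sum of maximally monotone mappings in Hilbert spaces, Arab J. Math. Sci. 27 (1) 26–40 (first published 2019).

[24] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.

[25] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).
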